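\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks
\begin{document}
\title{Optimal dimension for online subspace approximation under robust and weighted losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online algorithm for subspace approximation enlarges a subspace irrevocably and pays the loss of each input on arrival. We determine the dimension needed to come within a factor $1+\eps$, and an additive tolerance, of the best $k$-dimensional subspace in hindsight. For the sum of $p$-th powers of distances, with any fixed $p>0$, it is $\Theta(k\log^2(1/\eps)\log\kappa)$, where $\kappa\ge1/\eps$ bounds the ratio of the loss of the zero subspace to the tolerance. The same holds for every loss with two-sided power growth, such as Huber's. The algorithm also handles weighted low-rank approximation and smooth strongly convex losses, with a nearly linear dependence on the condition number; a linear dependence is necessary. Published online bounds for such losses are polynomial in $1/\eps$.
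\end{abstract}

\section{Introduction}
Subspace approximation seeks a few linear features that describe a large collection of objects. In its online form the objects come one at a time, and each is expressed in the features available when it arrives. Features may be added but not withdrawn, since earlier objects have been encoded with them. This situation occurs in online principal component analysis \cite{BGKL,KL} and in lifelong learning \cite{BBV}. The basic question is how many features are needed to come within a factor $1+\eps$ of the best $k$ features in hindsight.

For the squared Euclidean loss, Boutsidis et al.\ \cite{BGKL} obtained an additive guarantee with $k\,\mathrm{poly}(1/\eps)$ features. Bhaskara et al.\ \cite{BLVZ} obtained a relative guarantee with $k/\eps^2$ features, and Braverman et al.\ \cite{BDM} selected online $k/\eps$ inputs whose span is nearly optimal, both up to logarithmic factors. In applications the square is often replaced by another power of the distance, by Huber's loss, or by a weighted loss. The optimum then has no spectral description, and for powers and weights its computation is NP-hard in general \cite{CW,GG,GRSW}. Woodruff and Yasuda \cite{WY} pointed out that the trade-off between size and accuracy is unsettled for such losses. They gave the first online subset selection algorithm for $\ell_p$ subspace approximation, with size polynomial in $k/\eps$. Gogate et al.\ \cite{GLWZ} studied online weighted low-rank approximation with subspaces that may be replaced in every round, using exponential time to compete with the exact optimum.

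Here we determine the optimal dimension for these losses. For every loss of the distance with two-sided power growth, the guarantee $\ALG\le(1+\eps)\OPT_k+\xi$ requires, and is attained with,
$$\Theta\big(k\,\log^2\min\{1/\eps,\kappa\}\,\log\kappa\big)$$
dimensions, where $\kappa\xi$ bounds the loss of the zero subspace. The upper bound extends to smooth strongly convex losses, and it can be made to hold for all bounded reweightings of the inputs at once. The algorithm has a deterministic part, whose excess loss is controlled by a varying threshold, and a randomized part, which recovers that excess. The main difficulty is to choose the threshold without computing the optimum, in particular when the loss grows more slowly than a square. We do this with a determinant of reweighted inputs, which gives a lower bound on the loss of every competing subspace.

Section 2 describes the model and the class of losses. Section 3 proves the upper bounds and then the lower bounds.

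\section{Online subspace approximation: Notations and assumptions}
We write $P_V$ for the orthogonal projection onto a subspace $V\subseteq\RR^d$ and $P_V^\perp=I-P_V$. The eigenvalues of a positive semidefinite matrix are $\lambda_1\ge\lambda_2\ge\cdots$, and $\preceq$ is the semidefinite order. Logarithms are natural, and $1\le k<d$.

A \emph{loss} is a nonnegative function $F$ on the subspaces of $\RR^d$. A stream of losses $F_1,\dots,F_n$ is fixed in advance. After seeing $F_j$, an online algorithm chooses a subspace $V_j\supseteq V_{j-1}$, possibly at random, starting from $V_0=\{0\}$. Its \emph{dimension} is a sure upper bound on $\dim V_n$. We put
$$\ALG=\sum_{j=1}^nF_j(V_j),\qquad \OPT_k=\inf_{\dim W\le k}\sum_{j=1}^nF_j(W).$$
Given $\eps\ge0$ and $\xi>0$, the goal is
\begin{equation}\label{goal}
\ALG\le(1+\eps)\OPT_k+\xi .
\end{equation}
Throughout, $\kappa\ge2$ is a number with $\OPT_0\le\kappa\xi$. A purely relative guarantee follows when $\xi$ is $\eps$ times a lower bound on $\OPT_k$. Theorem \ref{lower} shows that the dependence on $\kappa$ cannot be removed.

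We consider two families of losses.
\begin{enumerate}[(i)]
\item \emph{Distance losses}: $F(V)=f(\dist^2(x,V))$, where $x\in\RR^d$, $f(0)=0$, $f>0$ on $(0,\infty)$, and for some $0<\alpha\le1\le\beta$,
\begin{equation}\label{growth}
f(u)/u^\alpha\ \text{ is nondecreasing and }\ f(u)/u^\beta\ \text{ is nonincreasing}.
\end{equation}
Such an $f$ is an increasing bijection of $[0,\infty)$. The choice $f(u)=u^{p/2}$ is $\ell_p$ subspace approximation, with $\alpha=\min\{1,p/2\}$ and $\beta=\max\{1,p/2\}$. Huber's loss has $\alpha=1/2$ and $\beta=1$.
\item \emph{Convex losses with condition number $\chi$}: $F(V)=\min_{w\in V}L(w)$, where $L\ge0$ is differentiable and, for some $\mu>0$ and all $w,w'$,
\begin{equation}\label{convex}
\mu\|w'-w\|^2\le L(w')-L(w)-\langle\nabla L(w),w'-w\rangle\le\chi\mu\|w'-w\|^2 .
\end{equation}
Weighted low-rank approximation is the case $L(w)=(w-x)^\top A(w-x)$ with $A\succ0$ of condition number at most $\chi$. In lifelong learning, $L$ is the regularized risk of a task.
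\end{enumerate}
The function $f$ and the scale $\mu$ may change from one input to the next.

\subsection{Regular losses}
Fix $\alpha\in(0,1]$. For $s\ge0$ let $\varphi_a(s)=\min\{s,a^{1-\alpha}s^\alpha\}$ if $a>0$, and let $\varphi_0=0$. This function is nondecreasing and concave, and it vanishes at $0$. Hence it is subadditive and $\varphi_a(s)/s$ is nonincreasing. Moreover,
\begin{equation}\label{phi}
\min\{a,s\}\le\varphi_a(s)\le s,\qquad\varphi_a(\gamma s)\le\gamma^\alpha\varphi_a(s)\quad(0\le\gamma\le1).
\end{equation}

\begin{defi}
Let $\chi\ge1$. A loss $F$ is $(\alpha,\chi)$-regular if every subspace $U$ has a \emph{surrogate pair} of vectors $z\in U$, $r\perp U$ such that
\begin{align}
F(U)-F(V)&\ge\|P_Vr\|^2&&\text{for all }V\supseteq U,\label{R1}\\
F(U)-F(W)&\le\chi(a-b)_+-\tfrac12\varphi_a\big((b-a)_+\big)&&\text{for all }W,\label{R2}
\end{align}
where $a=\|r\|^2$ and $b=\dist^2(z+r,W)$.
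\end{defi}
Taking $V=\RR^d$ and $W=\{0\}$ gives
\begin{equation}\label{size}
a\le F(U),\qquad\varphi_a(\|z\|^2)\le2F(\{0\}).
\end{equation}
Our algorithm sees the losses only through their surrogate pairs.

\begin{prop}\label{examples}
A distance loss is $(\alpha,\beta/\alpha)$-regular. A convex loss with condition number $\chi$ is $(1,\chi)$-regular.
\end{prop}
\begin{proof}
For $0\le v\le1$, condition \eqref{growth} gives $v^\beta f(u)\le f(uv)\le v^\alpha f(u)$. Therefore
\begin{equation}\label{gain}
\alpha(1-v)f(u)\le f(u)-f(uv)\le\beta(1-v)f(u).
\end{equation}
Let $u=\dist^2(x,U)$. If $u=0$, take $z=r=0$. Otherwise take $(z,r)=\sqrt{\alpha f(u)/u}\,(P_Ux,P_U^\perp x)$. Then $a=\alpha f(u)$ and $F(W)=f(ub/a)$. For $W\supseteq U$ we have $a-b=\|P_Wr\|^2$. So \eqref{gain} proves \eqref{R1}, and it proves \eqref{R2} when $b\le a$. If $b=a(1+s)$ with $s>0$, then
$$F(W)-F(U)\ge a\,\frac{(1+s)^\alpha-1}{\alpha}\ge as(1+s)^{\alpha-1}\ge\frac a2\min\{s,s^\alpha\}=\frac12\varphi_a(b-a).$$

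For a convex loss, let $w_0$ minimize $L$ on $U$ and put $g=-\nabla L(w_0)/(2\mu)$, so that $g\perp U$. Take $(z,r)=\sqrt{\mu/\chi}\,(w_0,g)$. The upper bound in \eqref{convex} gives $L(w_0+P_Vg/\chi)\le L(w_0)-\|P_Vr\|^2$, which proves \eqref{R1}. The lower bound gives
$$L(w)\ge L(w_0)-\mu\|g\|^2+\mu\|w-w_0-g\|^2.$$
Minimizing over $w\in W$ yields $F(U)-F(W)\le\chi(a-b)$, which implies \eqref{R2}.
\end{proof}

\section{Dimension analysis}
In the first two subsections all losses are $(\alpha,\chi)$-regular. We work in continuous time: for real $t\in[j-1,j)$, the symbol $F^t$ denotes the loss $F_j$. On receiving $F_j$, the algorithm simulates this interval and then chooses $V_j$. We make no attempt to optimize numerical constants.

\subsection{Upper bounds for the deterministic part}
We use a continuous form of the rule by which Boutsidis et al.\ \cite{BGKL} create directions.

\begin{defi}
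Let a subspace be given at time $t_0$. Suppose that at every later time a vector $r(t)$, piecewise constant and orthogonal to the current subspace, is supplied. \emph{Deflation with threshold $\theta>0$} maintains
$$C(t)=\int_{t_0}^trr^\top-\theta\sum_iu_iu_i^\top,$$
where the sum runs over the vectors created so far. Whenever $C(t)$ has the eigenvalue $\theta$, a corresponding unit eigenvector is created and added to the subspace. Vectors are created one at a time.
\end{defi}

\begin{prop}
The created vectors are orthonormal, and at all times
\begin{equation}\label{defl}
\theta\sum_iu_iu_i^\top\preceq\int_{t_0}^trr^\top\preceq\theta I .
\end{equation}
\end{prop}
\begin{proof}
The matrix $C$ satisfies $0\preceq C\preceq\theta I$ and vanishes on the current subspace. Between creations this persists because $r$ is orthogonal to the subspace. A created vector lies in the range of $C$, so it is orthogonal to the subspace, and its creation replaces its eigenvalue by $0$. The claims follow.
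\end{proof}

Fix the parameters
$$m=\Big\lceil\frac{10^6k\chi\log(2\chi)}{\alpha}\Big\rceil,\qquad K=\frac{6k}\alpha,\qquad H=\frac{120m}K,\qquad\delta=\frac1{6000},\qquad c=15\delta=\frac1{400}.$$
Then $H\ge2\cdot10^7\chi\log(2\chi)$, which implies $H\ge120000\,\chi(21+2\log H)$. Consequently,
\begin{equation}\label{param}
\chi\big(2k\log(3H^{1/\alpha})+3K\big)\le\frac{\chi k}{\alpha}(21+2\log H)\le\delta m .
\end{equation}
For $M\succeq0$ define
$$\Lambda(M)=\log\det(I+M),\qquad\Lambda_k(M)=\sum_{i\le k}\log(1+\lambda_i(M)),\qquad T(M)=\Lambda(M)-\Lambda_k(M).$$

The deterministic part maintains a growing subspace $U(t)$, a matrix $M(t)$ and a threshold $\theta$. Initially $U=\{0\}$, $M=0$ and $\theta=\xi/m$. Let $(z(t),r(t))$ be the surrogate pair of $F^t$ at $U(t)$. Put $a(t)=\|r(t)\|^2$ and write $\varphi$ for $\varphi_{a(t)}$.

Time is divided into \emph{epochs}. In each epoch, $U$ grows by deflation of $r$ with the current threshold, started afresh with $C=0$. Meanwhile $M$ follows
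\begin{equation}\label{ode}
\dot M=\frac{\varphi(s)}{H\theta s}\,zz^\top,\qquad s=z^\top(I+M)^{-1}z,
\end{equation}
with $\dot M=0$ if $z=0$. Thus the range of $M(t)$ lies in $U(t)$, and $\frac d{dt}\Lambda(M)=\varphi(s)/(H\theta)$. The epoch ends as soon as $m$ vectors have been created in it, or $\Lambda(M)$ has increased by $K$ in it. It is then of
\begin{itemize}
\item \emph{type I} if $m$ vectors have been created;
\item \emph{type II} if it is not of type I and $T(M)\ge K/2$;
\item \emph{type III} otherwise.
\end{itemize}
After an epoch of type I or II we replace $(\theta,M)$ by $(2\theta,4^{-1/\alpha}M)$. After an epoch of type III we replace $\theta$ by $\theta/2$. The epoch during which the stream ends has no type.

\begin{prop}\label{contract}
Let $0\preceq\Gamma\preceq I$ be fixed and put $s_\Gamma=(\Gamma z)^\top(I+\Gamma M\Gamma)^{-1}\Gamma z$. Within an epoch,
$$s_\Gamma\le\min\{s,\|\Gamma z\|^2\},\qquad\frac d{dt}\Lambda(\Gamma M\Gamma)\le\frac{\varphi(s_\Gamma)}{H\theta}.$$
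\end{prop}
\begin{proof}
The bound $s_\Gamma\le\|\Gamma z\|^2$ is immediate. Since $\|\Gamma v\|\le\|v\|$,
$$s_\Gamma=\max_v\big\{2\langle\Gamma v,z\rangle-\|v\|^2-(\Gamma v)^\top M\Gamma v\big\}\le\max_w\big\{2\langle w,z\rangle-w^\top(I+M)w\big\}=s.$$
The derivative equals $\varphi(s)s_\Gamma/(H\theta s)$, and $\varphi(s)/s$ is nonincreasing.
\end{proof}

Now fix a subspace $W$ with $\dim W\le k$, and put
$$b(t)=\dist^2(z(t)+r(t),W),\qquad\sigma(t)=\dist^2(z(t),W).$$
The next estimate bounds the advantage of $W$ on all the inputs where it does better than $U(t)$. It uses no cancellation with the remaining inputs, and so it applies to losses that are not quadratic.

\begin{prop}\label{onesided}
In every epoch $[t_0,t_1)$ with threshold $\theta$,
$$\int_{t_0}^{t_1}(a-b)_+\le\theta\big(2k\log(3H^{1/\alpha})+3K\big).$$
\end{prop}
\begin{proof}
Put $B=H^{1/\alpha}\ge1$, $P=P^\perp_{U(t_0)}$ and $\bar z=Pz$. Then $\bar z(t)\in U(t)$ and $Pr=r$. Let $Q=(I+PM(t_1)P)^{-1}$, where $M(t_1)$ is the value before the update. Since $PM(t_0)P=0$, Proposition \ref{contract} with $\Gamma=P$ gives
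\begin{equation}\label{Q}
-\log\det Q\le K,\qquad\bar z(t)^\top Q\,\bar z(t)\le s(t).
\end{equation}
Projection by $P$ does not increase distances, and $r\perp\bar z$. Hence
$$a-b\le\max_{w\in PW}\big\{2\langle r,w\rangle-\|w-\bar z\|^2\big\}.$$
If $PW=\{0\}$ there is nothing to prove. Otherwise let the columns of $Y$ be an orthonormal basis of $PW$, and put $G=Y^\top QY/(2B)$. We have the two bounds
$$\|w-\bar z\|^2\ge\|P^\perp_{U(t)}w\|^2,\qquad\|w-\bar z\|^2\ge\frac{(w-\bar z)^\top Q(w-\bar z)}B\ge\frac{w^\top Qw}{2B}-\frac sB .$$
Averaging them and maximizing over $w$, we obtain $a-b\le J+s/(2B)$, where
$$J(t)=2\,r^\top Y\big(G+Y^\top P^\perp_{U(t)}Y\big)^{-1}Y^\top r\ge0 .$$
Also $a-b\le a$. Therefore, by \eqref{phi},
$$(a-b)_+\le J+\min\{a,s/B\}\le J+\varphi(s)/H .$$
The last term equals $\theta\frac d{dt}\Lambda(M)$, so its integral is at most $\theta K$.

To integrate $J$, put $S(t)=\theta^{-1}\int_t^{t_1}Y^\top rr^\top Y$. All values of $r$ after time $t$ are orthogonal to $U(t)$, so \eqref{defl} gives $S(t)\preceq Y^\top P^\perp_{U(t)}Y\preceq I$. Inversion reverses the semidefinite order, and hence
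$$J\le2\,r^\top Y(G+S)^{-1}Y^\top r=-2\theta\frac d{dt}\log\det(G+S).$$
We have $G+S(t_0)\preceq\frac32I$. Since $Q\preceq I$, eigenvalue interlacing gives $\det(Y^\top QY)\ge\det Q$. With \eqref{Q} we conclude that
$$\int_{t_0}^{t_1}J\le2\theta\log\frac{\det(G+S(t_0))}{\det G}\le2\theta\big(k\log(3B)+K\big),$$
and the result follows.
\end{proof}

\begin{prop}\label{epoch}
In every epoch $[t_0,t_1)$ with threshold $\theta$,
$$\int_{t_0}^{t_1}\big[F^t(U(t))-F^t(W)\big]+\frac\delta2\int_{t_0}^{t_1}\varphi(\sigma)\le5\delta m\theta .$$
\end{prop}
\begin{proof}
Let $X=U(t_1)+W$ and $\omega(t)=\|P_Xr(t)\|^2$. We have $r\perp U(t_0)$ and $\dim X-\dim U(t_0)\le m+k\le2m$. So \eqref{defl} gives $\int\omega\le2m\theta$. Since $z\in X$,
$$b=a-\omega+\dist^2(z+P_Xr,W)\ge a-2\omega+\sigma/2 .$$
By subadditivity and \eqref{phi}, it follows that $\varphi(\sigma)\le2\varphi((b-a)_+)+4\omega$. Thus
$$\int\varphi\big((b-a)_+\big)\ge\frac12\int\varphi(\sigma)-4m\theta .$$
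Now integrate \eqref{R2}, with the coefficient $1/2$ weakened to $\delta$. By Proposition \ref{onesided} and \eqref{param}, the term $\chi(a-b)_+$ contributes at most $\delta m\theta$.
\end{proof}

The integral of $\varphi(\sigma)$ is a loss suffered by $W$, which the algorithm does not observe. The quantity $T(M)$ bounds a discounted version of it from below. Define $D$ by $D(0)=0$ and $\dot D=\varphi(\sigma)/(H\theta)$ within epochs, and divide $D$ by $4$ whenever $\theta$ is doubled.

\begin{prop}\label{tail}
At all times, $T(M)\le D$.
\end{prop}
\begin{proof}
We claim that
$$\Lambda(\gamma P_W^\perp MP_W^\perp)\le\gamma^\alpha D\qquad\text{for all }\gamma\in(0,1].$$
This holds initially. Within an epoch, Proposition \ref{contract} with $\Gamma=\sqrt\gamma P_W^\perp$ bounds the derivative of the left side by $\varphi(\gamma\sigma)/(H\theta)\le\gamma^\alpha\dot D$. At a doubling, the claim for $\gamma$ after the update is the claim for $4^{-1/\alpha}\gamma$ before it. A halving changes neither side. Finally take $\gamma=1$ and use the interlacing inequality $\lambda_i(P_W^\perp MP_W^\perp)\ge\lambda_{i+k}(M)$.
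\end{proof}

\begin{thm}\label{det}
Let $\theta_e$ be the threshold of epoch $e$, let $\mathcal I$ be the set of epochs of type I, and put $\rho=\int_0^nF^t(U(t))\,dt$. There are at most $9\log(601\kappa)$ epochs, and
\begin{equation}\label{account}
(1-c)\rho\le\rho-cm\sum_{e\in\mathcal I}\theta_e\le\OPT_k+\frac{\xi}{600}.
\end{equation}
\end{thm}
\begin{proof}
By \eqref{defl} and \eqref{size}, an epoch $e$ of type I satisfies
\begin{equation}\label{full}
m\theta_e\le\int_ea\le\int_eF^t(U(t)).
\end{equation}
This proves the first inequality in \eqref{account}. For the second, fix $W$ and consider
$$\Phi=10\delta m\theta+\tfrac\delta2H\theta D,\qquad\Phi(0)=\xi/600 .$$
By Proposition \ref{epoch}, the excess loss over $W$ in an epoch, plus the increase of $\Phi$ within it, is at most $5\delta m\theta$. The update that follows changes $\Phi$ as follows.
\begin{itemize}
\item After type I the change is $10\delta m\theta-\frac\delta4H\theta D\le10\delta m\theta$.
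\item After type II the same expression is at most $-5\delta m\theta$, because $D\ge K/2$ by Proposition \ref{tail} and $HK=120m$.
\item After type III the change is $-\Phi/2\le-5\delta m\theta$.
\end{itemize}
Consequently, at the starting time $t$ of any epoch,
\begin{equation}\label{invariant}
\int_0^t\big[F^{t'}(U(t'))-F^{t'}(W)\big]dt'+\Phi(t)\le\frac\xi{600}+cm\sum_{e\in\mathcal I\text{ before }t}\theta_e .
\end{equation}

We next count the epochs. Consider the start of an epoch preceded by $g$ doublings and $h$ halvings. Inequality \eqref{invariant} for $W=\{0\}$, together with \eqref{full}, gives $10\delta m\theta\le\xi/600+\kappa\xi$. Hence
\begin{equation}\label{count1}
(g-h)\log2\le\log(601\kappa).
\end{equation}
The quantity $\Lambda_k(M)$ does not decrease within an epoch. In an epoch of type III it increases by at least $K/2$, because $\Lambda$ increases by $K$ while $T\ge0$ ends below $K/2$. A doubling reduces it by at most $(k/\alpha)\log4$. Therefore
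\begin{equation}\label{count2}
\Lambda_k(M)\ge\frac k\alpha\,(3h-2g\log2).
\end{equation}
For an upper bound, Jensen's inequality gives $z^\top(I+M)^{\alpha-1}z\le s^{1-\alpha}\|z\|^{2\alpha}$. Using $s\le\|z\|^2$, \eqref{phi} and \eqref{size}, we get
$$\frac d{dt}\tr\big[(I+M)^\alpha-I\big]\le\frac\alpha{H\theta}\,\frac{\varphi(s)}{s^\alpha}\|z\|^{2\alpha}\le\frac{\alpha\,\varphi(\|z\|^2)}{H\theta}\le\frac{2\alpha F^t(\{0\})}{H\theta}.$$
The updates do not increase this trace, and all thresholds so far are at least $2^{-h}\xi/m$. So the trace is at most $2\alpha\kappa2^hm/H=k\kappa2^h/10$. By concavity of the logarithm,
$$\Lambda_k(M)\le\frac k\alpha\log\Big(1+\frac{\kappa2^h}{10}\Big)\le\frac k\alpha(\log\kappa+h\log2).$$
Combining this with \eqref{count1} and \eqref{count2} yields $(1-\log2)h\le\log(601\kappa)$. With \eqref{count1} again, $g+h+1\le9\log(601\kappa)$. In particular the epochs cannot accumulate, and there is a last one.

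Apply \eqref{invariant} at the start of the last epoch. During this epoch the left side grows by at most $5\delta m\theta$, while $\Phi\ge10\delta m\theta$ at its end. Dropping $\Phi$ and taking the infimum over $W$ proves \eqref{account}.
\end{proof}

\subsection{Upper bounds for the randomized algorithm}
By Theorem \ref{det}, it remains to save $cm\theta_e$ in each epoch of type I. For this we add random directions, which do not influence the deterministic part. Their probabilities grow geometrically from level to level, as in the method of Awerbuch et al.\ \cite{AAFL} for picking a winner.

Fix an integer $q\ge1$ and put $R=mq^2$. In each epoch $[t_0,t_1)$, with threshold $\theta$, we proceed as follows.
\begin{enumerate}[(i)]
\item Put $\tau=\theta/(4q^2)$ and $y_0=r$. For $i=1,\dots,q$, grow a subspace $E_i(t)$ from $\{0\}$ by deflation with threshold $\tau$. The vector supplied is $P^\perp_{E_i(t)}y_{i-1}(t)$, and we put $y_i(t)=P_{E_i(t)}y_{i-1}(t)$. The vectors created are the \emph{candidates} of level $i$. Let $n_i(t)=\dim E_i(t)$.
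\item Assign consecutive disjoint intervals of $[0,\infty)$ to the candidates in order of creation, starting at $0$. A candidate of level $i$ receives length $\zeta_i=2^{i-q-2}$.
\item At time $t_0$ draw $R$ independent uniform \emph{marks} in $[0,R)$. A candidate is \emph{adopted} when it is created if its interval contains a mark.
\end{enumerate}
Let $V(t)$ be spanned by $U(t)$ and all candidates adopted so far. The algorithm chooses $V_j=\bigcup_{t<j}V(t)$. Let $\mathcal I'$ be the set of epochs of type I that end with $n_1\le2^qR$.

\begin{prop}\label{random}
The inequality
$$\int_0^n\|P_{V(t)}r(t)\|^2dt\ge cm\sum_{e\in\mathcal I'}\theta_e$$
holds in expectation, and it holds with probability at least $1/2$.
\end{prop}
\begin{proof}
We may assume that $\mathcal I'$ is not empty. Fix an epoch $e\in\mathcal I'$. For $i\ge2$ the vectors $y_{i-1}$ lie in $E_{i-1}$. By induction over time, so do the vectors supplied and created at level $i$. Thus $E_i(t)\subseteq E_{i-1}(t)$ and $y_i=P_{E_i}r$.

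Put $Z_l(t)=uu^\top$ if mark $l$ lies in the interval of a candidate $u$ created by time $t$, and $Z_l(t)=0$ otherwise. Let $Z=\sum_lZ_l$ and $\bar Z=\EE Z$. Then
$$\bar Z(t)\preceq\sum_{i=1}^q\zeta_iP_{E_i(t)}\preceq\tfrac12I,$$
and the first relation is an equality while the total assigned length is at most $R$. The marks are independent and $Z_l^2=Z_l$, so
\begin{equation}\label{second}
\EE Z^2=\bar Z+(1-1/R)\bar Z^2\preceq\tfrac32\bar Z .
\end{equation}
We claim that $A_e:=\int_er^\top\bar Zr\ge m\theta/16$.

\textbf{Case 1.} The assigned length never exceeds $R$. Let $u$ be one of the $m$ orthonormal vectors added to $U$ in the epoch. By \eqref{defl}, the $L^2$-norm of $\langle u,r\rangle$ over the epoch is $\sqrt\theta$, and that of $\langle u,y_{i-1}-y_i\rangle$ is at most $\sqrt\tau$. So the norm of $\langle u,y_q\rangle$ is at least $\sqrt\theta-q\sqrt\tau=\sqrt\theta/2$. Hence $A_e\ge\zeta_q\int_e\|y_q\|^2\ge m\theta/16$.

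\textbf{Case 2.} The assigned length first exceeds $R$ at time $t_*$. Since $\zeta_1n_1\le R/2$, we have $\sum_{i\ge2}\zeta_in_i(t_*)\ge R/2$. Applying \eqref{defl} at level $i+1$ gives $\int_{t_0}^{t_*}\|y_i\|^2\ge\tau n_{i+1}(t_*)$. Hence
$$A_e\ge\tau\sum_{i<q}\zeta_in_{i+1}(t_*)=\frac\tau2\sum_{i\ge2}\zeta_in_i(t_*)\ge\frac{\tau R}4=\frac{m\theta}{16}.$$

Now put $A=\sum_{e\in\mathcal I'}A_e$. Let $S_1$ and $S_2$ be the integrals of $r^\top Zr$ and $\|Zr\|^2$ over the epochs in $\mathcal I'$. Then $\EE S_1=A$, and $\EE S_2\le3A/2$ by \eqref{second}. Since $Zr\in V(t)$, for every real $\gamma$,
$$\int_0^n\|P_Vr\|^2\ge2\gamma S_1-\gamma^2S_2 .$$
With $\gamma=1$ the expectation of the right side is at least $A/2$.

The variable $S_1$ is a sum of independent terms $\int_er^\top Z_lr\in[0,\theta_e]$. Its variance is therefore at most $\sum_e\theta_eA_e\le16A^2/m$. By Chebyshev's inequality, $S_1<A/2$ has probability at most $64/m\le1/4$. By Markov's inequality, $S_2>6A$ has probability at most $1/4$. Outside these events, $\gamma=1/12$ gives the lower bound $A/24$. Finally, $A/24\ge\frac m{384}\sum_{e\in\mathcal I'}\theta_e$.
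\end{proof}

\begin{thm}\label{upper}
For every stream of $(\alpha,\chi)$-regular losses, the algorithm satisfies
$$\dim V_n\le18\,mq^2\log(601\kappa)=O\Big(\frac{\chi\log(2\chi)}\alpha\,k\,q^2\log\kappa\Big)$$
surely. Moreover,
$$\ALG\le(1+2^{-q})\OPT_k+\xi/2$$
holds in expectation, and it holds with probability at least $1/2$. If $2^q\ge d/k$, the factor $1+2^{-q}$ can be replaced by $1$. The algorithm does not need to know $n$ or $\kappa$.
\end{thm}
\begin{proof}
An epoch adds at most $m+R\le2mq^2$ directions, so Theorem \ref{det} gives the bound on the dimension. Integrating \eqref{R1}, we get
$$\ALG\le\rho-\int_0^n\|P_{V(t)}r(t)\|^2dt.$$
In an epoch $e\in\mathcal I\setminus\mathcal I'$, inequalities \eqref{size} and \eqref{defl} give
$$\int_eF^t(U(t))\ge\int_e\|r\|^2\ge\tau n_1>2^qm\theta_e/4 .$$
Hence $m\sum_{e\in\mathcal I\setminus\mathcal I'}\theta_e\le4\cdot2^{-q}\rho$. By Proposition \ref{random} and \eqref{account},
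$$\ALG\le\rho-cm\sum_{e\in\mathcal I}\theta_e+4c\,2^{-q}\rho\le\Big(1+\frac{4c}{1-c}2^{-q}\Big)\Big(\OPT_k+\frac\xi{600}\Big),$$
in expectation and with probability at least $1/2$. If $2^q\ge d/k$, then $n_1\le d\le2^qR$ in every epoch. So $\mathcal I'=\mathcal I$ and the term with $2^{-q}$ is absent.
\end{proof}

Put $\nu=\min\{1/\eps,\kappa\}$ for $0\le\eps\le1/2$, and take $q=\lceil\log_2(2\nu)\rceil$. Then $2^{-q}\OPT_k\le\max\{\eps\OPT_k,\xi/2\}$. Proposition \ref{examples} and Theorem \ref{upper} now give the following result.

\begin{corollary}\label{cases}
The guarantee \eqref{goal} is attained, in expectation and with probability at least $1/2$, in dimension $O(C_0\,k\log^2\nu\,\log\kappa)$, where
\begin{enumerate}[(i)]
\item $C_0=1$ for $\ell_p$ subspace approximation with $1\le p\le2$, and for Huber's loss;
\item $C_0=p\log p$ for $\ell_p$ subspace approximation with $p\ge2$;
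\item $C_0=\beta\alpha^{-2}\log(2\beta/\alpha)$ for general distance losses;
\item $C_0=\chi\log(2\chi)$ for convex losses with condition number $\chi$.
\end{enumerate}
\end{corollary}

The inputs may also be weighted after the algorithm has finished.

\begin{corollary}
Let $\Omega\ge1$, and run the algorithm on $(\alpha,\chi)$-regular losses with $\Omega\chi$ in place of $\chi$. With probability at least $1/2$, simultaneously for all weights $\omega_j\in[1,\Omega]$ and all $W$ with $\dim W\le k$,
$$\sum_j\omega_jF_j(V_j)\le(1+2^{-q})\sum_j\omega_jF_j(W)+\xi/2 .$$
\end{corollary}
\begin{proof}
The loss $\omega_jF_j$ is $(\alpha,\Omega\chi)$-regular with the same surrogate pairs as $F_j$. So neither the run nor the event in Proposition \ref{random} depends on the weights, and the proof of Theorem \ref{upper} applies to each weighting on that event.
\end{proof}

\begin{rem}
Regular losses do not increase when the subspace grows. Taking the sum of the subspaces of $\lceil\log_2(1/\eta)\rceil$ independent runs therefore raises the success probability to $1-\eta$.
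\end{rem}

\begin{rem}
Between consecutive events (arrivals, creations and ends of epochs) all supplied vectors are constant. On such an interval $M$ changes by a multiple of $zz^\top$, and \eqref{ode} is a scalar equation with an elementary solution. There are $O(n+qd\log\kappa)$ events. The algorithm thus uses polynomially many surrogate pairs and eigenvalue computations of order $d$, in exact real arithmetic. It never solves a rank-constrained problem.
\end{rem}

\begin{rem}(Related work)
The potential $\log\det(I+M)$ comes from online row sampling \cite{CMP}, and the weights in \eqref{ode} are related to online Lewis weights \cite{WYL}. Our directions are not restricted to input points, whereas those of \cite{BDM,WY} are. Spans of input points already need $\Omega(k/\eps)$ dimensions for the squared loss offline \cite{DV}, so our result does not give smaller subsets or coresets. For convex losses, the offline greedy method attains additive error $\xi$ with rank $O(\chi k\log\kappa)$ \cite{AS}. Corollary \ref{cases}(iv) with $\eps=0$ matches this online up to logarithmic factors.
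\end{rem}

\subsection{Lower bounds for general online algorithms}
We say that an algorithm \emph{succeeds} for a family of losses if it satisfies \eqref{goal} with probability at least $1/2$ on every stream from the family with $\OPT_0\le\kappa\xi$. It may know all parameters and use unlimited time. We call $F(\{0\})-F(V)$ the \emph{gain} of $V$.

The hard inputs are the vectors of Nazarov, Treil and Volberg \cite{NTV} for the vector Carleson embedding; see also \cite{NPTV,Rydhe}. Let $\varsigma_1,\dots,\varsigma_N$ be independent uniform signs and let $e_1,\dots,e_N$ be orthonormal. A \emph{block} is the sequence of unit vectors
$$v_t=h_t/\|h_t\|,\qquad h_t=\sum_{i\le t}\frac{\varsigma_ie_i}{t-i+1},\qquad t=1,\dots,N.$$
We use Hilbert's inequality \cite{HLP}: the matrix $(1/(i+j+1))_{i,j\ge0}$ has operator norm $\pi$.

\begin{prop}\label{block}
For every choice of signs there is a unit vector $u$ in the span of the $e_i$ with $\sum_t\langle u,v_t\rangle^2\ge\frac18\log^2N$. For every $0\le t\le N$,
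$$\EE\Big[\sum_{t'\ge t}v_{t'}v_{t'}^\top\,\Big|\,\varsigma_1,\dots,\varsigma_t\Big]\preceq\pi^2\sum_ie_ie_i^\top .$$
\end{prop}
\begin{proof}
We have $1\le\|h_t\|^2\le2$. The vector $u=N^{-1/2}\sum_i\varsigma_ie_i$ satisfies $\langle u,h_t\rangle\ge N^{-1/2}\log t$. Since $N!\ge N^{N/2}$, we obtain $\sum_t\langle u,h_t\rangle^2\ge(N^{-1}\log N!)^2\ge\frac14\log^2N$.

For the second claim it suffices to treat $h_{t'}$ in place of $v_{t'}$. In the conditional expectation, every off-diagonal entry with an index above $t$ vanishes, and the diagonal entries are at most $\pi^2/6$. On the first $t$ coordinates the matrix equals $XX^\top$, where $X_{it'}=\varsigma_i/((t-i)+(t'-t)+1)$ for $i\le t\le t'$. Hilbert's inequality gives $\|X\|\le\pi$.
\end{proof}

\begin{thm}\label{lower}
Let $f$ satisfy \eqref{growth}. Put $N=\lfloor\sqrt\nu\rfloor$ and $J=\lfloor\log_2\sqrt\kappa\rfloor-1$. Suppose that $\alpha\log^2N\ge48$ and $d\ge kNJ$. Then every algorithm that succeeds for the distance losses with this $f$ has dimension
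$$\ell\ge\frac{\alpha}{64\pi^2\beta}\,kJ\log^2N .$$
\end{thm}
\begin{proof}
The stream has $J$ phases. Each phase consists of $k$ independent blocks, and all blocks use disjoint coordinates. In phase $j$ the vectors are rescaled so that $f(\|x\|^2)=w_j:=2^j\xi/k$. By \eqref{gain}, the gain of $V$ on a vector of this phase with direction $v$ lies between $\alpha w_j\|P_Vv\|^2$ and $\beta w_j\|P_Vv\|^2$.

Consider the stream formed by the first $j$ phases. If the algorithm is told the length, pad it with zero vectors. It has $\OPT_0\le2Nkw_j\le\kappa\xi$, so the algorithm must succeed on it. Also $\eps\OPT_k+\xi\le3kw_j$, because $\eps N\le1$. Taking one vector from Proposition \ref{block} for each block of phase $j$ shows that
$$\OPT_0-\OPT_k\ge\tfrac\alpha8kw_j\log^2N\ge6kw_j.$$
Gains are nonnegative. Hence the expected gain of the algorithm in the first $j$ phases is at least $\frac\alpha{32}kw_j\log^2N$.

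Now index the vectors of the whole stream by $t$, let $v_t$ be their directions, and put $P_t=P_{V_t}$. Let $\Pi_i$ project onto the coordinates of phase $i$ and put $\ell_i=\EE\tr(P_n\Pi_i)$, so that $\sum_i\ell_i\le\ell$. The increment $P_t-P_{t-1}\succeq0$ is determined by the first $t$ inputs and the randomness of the algorithm. Conditioning on these and applying Proposition \ref{block} to each block, we obtain
$$\EE\sum_{t'\in\text{phase }i}\|P_{t'}v_{t'}\|^2=\sum_t\EE\tr\Big[(P_t-P_{t-1})\sum_{t'\in\text{phase }i,\ t'\ge t}v_{t'}v_{t'}^\top\Big]\le\pi^2\ell_i .$$
So the expected gain in phase $i$ is at most $\beta\pi^2w_i\ell_i$. Comparing the two estimates gives
$$\beta\pi^2\sum_{i\le j}2^{i-j}\ell_i\ge\frac\alpha{32}k\log^2N,\qquad j=1,\dots,J.$$
The sum of the left sides over $j$ is at most $2\beta\pi^2\ell$, which proves the theorem.
\end{proof}

Theorem \ref{lower} and Corollary \ref{cases} together determine the optimal dimension.

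\begin{corollary}
Let $f$ satisfy \eqref{growth}, and let $\nu=\min\{1/\eps,\kappa\}$ exceed a constant depending on $\alpha$. The least dimension with which an online algorithm can succeed for the distance losses with this $f$, in every $\RR^d$, is
$$\Theta\big(k\log^2\nu\,\log\kappa\big).$$
The constants depend only on $\alpha$ and $\beta$. In particular this holds for $\ell_p$ subspace approximation with every fixed $p>0$.
\end{corollary}

Next we show that the dimension must grow at least linearly with $p$ and with the condition number.

\begin{thm}
Let $g\ge2$ be an integer, $\eps\le1/10$ and $\kappa\ge10$. Consider either $\ell_p$ subspace approximation with $p=g$, or convex losses with condition number $g+1$. If algorithms of dimension $\ell$ succeed in every $\RR^d$, then $\ell\ge gk/10$.
\end{thm}
\begin{proof}
For a unit vector $x$ consider $F(V)=\psi(\|P_Vx\|^2)$. In the first case $\psi(y)=(1-y)^{g/2}$. In the second take $L(w)=\|w\|^2/g+(\langle x,w\rangle-1)^2$, which gives $\psi(y)=1/(1+gy)$. In both cases $\psi(0)=1$, $\psi(1/g)\le0.61$ and $1-\psi(y)\le gy$.

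Draw $n=gk$ standard basis vectors $x_j$ of $\RR^d$ uniformly without replacement. After rescaling the losses we may assume that $\xi=n/\kappa$. Divide the vectors into $k$ groups of size $g$. The span of the group sums shows that $\OPT_k\le0.61n$. Hence \eqref{goal} implies $\ALG\le0.78n$, and the expected gain is at least $0.11n$.

At most $\ell$ steps have $V_j\ne V_{j-1}$, and each gains at most $1$. The other steps gain at most $g\sum_j\|P_{V_{j-1}}x_j\|^2$ in total, and this has expectation at most $gn\ell/(d-n)$. Letting $d\to\infty$ gives $\ell\ge0.11n$.
\end{proof}

\begin{rem}
The lower bounds concern the loss paid on arrival. They do not cover encodings whose decoder may be chosen after the stream has ended. We have not determined the exact joint dependence on $\chi$ and the logarithmic factors. Bounded losses, such as Tukey's, violate \eqref{growth} and are not treated.
\end{rem}

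\subsection{Lower bounds for deterministic algorithms}
Finally we show that randomization is necessary for a polylogarithmic dependence on $1/\eps$.

\begin{thm}
Let $f$ satisfy \eqref{growth}. If a deterministic algorithm of dimension $\ell<d$ succeeds for the distance losses with this $f$, then
$$\ell+1\ge\frac{\alpha k}{\eps+1/\kappa}.$$
\end{thm}
\begin{proof}
Fix a subspace of dimension $\ell+1$. In it choose $x_j\perp V_{j-1}$ with $f(\|x_j\|^2)=\kappa\xi/n$. The subspace of the algorithm changes at most $\ell$ times, so $\ALG\ge(1-\ell/n)\kappa\xi$. If $\ell+1\le k$, then $\OPT_k=0$ and \eqref{goal} fails for large $n$. Otherwise let $W$ be spanned by $k$ leading eigenvectors of $\sum_jx_jx_j^\top$. By \eqref{gain},
$$\OPT_k\le\Big(1-\frac{\alpha k}{\ell+1}\Big)\kappa\xi .$$
Substituting in \eqref{goal} and letting $n\to\infty$ gives $\alpha k/(\ell+1)\le\eps+1/\kappa$.
\end{proof}

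\begin{thebibliography}{99}
\bibitem{AAFL} B. Awerbuch, Y. Azar, A. Fiat and T. Leighton, Making commitments in the face of uncertainty: how to pick a winner almost every time, STOC 1996.
\bibitem{AS} K. Axiotis and M. Sviridenko, Local search algorithms for rank-constrained convex optimization, ICLR 2021.
\bibitem{BBV} M.-F. Balcan, A. Blum and S. Vempala, Efficient representations for lifelong learning and autoencoding, COLT 2015.
\bibitem{BLVZ} A. Bhaskara, S. Lattanzi, S. Vassilvitskii and M. Zadimoghaddam, Residual based sampling for online low rank approximation, FOCS 2019.
\bibitem{BGKL} C. Boutsidis, D. Garber, Z. Karnin and E. Liberty, Online principal components analysis, SODA 2015.
\bibitem{BDM} V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff and S. Zhou, Near optimal linear algebra in the online and sliding window models, FOCS 2020; arXiv:1805.03765.
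\bibitem{CW} K. L. Clarkson and D. P. Woodruff, Input sparsity and hardness for robust subspace approximation, FOCS 2015.
\bibitem{CMP} M. B. Cohen, C. Musco and J. Pachocki, Online row sampling, Theory of Computing 16(15) (2020), 1--25.
\bibitem{DV} A. Deshpande and S. Vempala, Adaptive sampling and fast low-rank matrix approximation, APPROX-RANDOM 2006.
\bibitem{GG} N. Gillis and F. Glineur, Low-rank matrix approximation with weights or missing data is NP-hard, SIAM J. Matrix Anal. Appl. 32 (2011).
\bibitem{GLWZ} N. Gogate, A. Lu, D. P. Woodruff and S. Zhou, Online geometric optimization via projection, hierarchical discretization, and convex relaxation, arXiv:2611.39216 (2026).
\bibitem{GRSW} V. Guruswami, P. Raghavendra, R. Saket and Y. Wu, Bypassing UGC from some optimal geometric inapproximability results, ACM Trans. Algorithms 12 (2016).
\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya, Inequalities, 2nd ed., Cambridge University Press, 1952, Chapter IX.
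\bibitem{KL} Z. Karnin and E. Liberty, Online PCA with spectral bounds, COLT 2015.
\bibitem{NPTV} F. Nazarov, G. Pisier, S. Treil and A. Volberg, Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts, J. Reine Angew. Math. 542 (2002).
\bibitem{NTV} F. Nazarov, S. Treil and A. Volberg, Counterexample to the infinite dimensional Carleson embedding theorem, C. R. Acad. Sci. Paris S\'er. I 325 (1997).
\bibitem{Rydhe} E. Rydhe, Two more counterexamples to the infinite dimensional Carleson embedding theorem, arXiv:1608.06728.
\bibitem{WY} D. P. Woodruff and T. Yasuda, New subset selection algorithms for low rank approximation: offline and online, STOC 2023; arXiv:2304.09217.
\bibitem{WYL} D. P. Woodruff and T. Yasuda, Online Lewis weight sampling, SODA 2023.
\end{thebibliography}
\end{document}
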